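\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bbm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Short Proof of Mean Square Tracking for Decentralized ADMM
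under Time-Varying Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maros and Jald\'en showed that the decentralized alternating direction method
of multipliers (ADMM) tracks, in mean square, the solution of a convex problem
driven by a Markov chain, even if the problem is well conditioned only while
the chain is in a small set. We give a short, self-contained proof of their
theorem. Multiplying the squared error by an explicit function of the next
state of the chain leads to a scalar recursion that contracts at every step.
No chain splitting, return times or renewal theory are needed. The same
argument gives explicit constants and a bound at every iteration.
\end{abstract}

\section{Introduction}

We study a network of $n$ nodes that uses the alternating direction method of
multipliers (ADMM) to follow a solution of
\begin{equation}
\min_{\bx\in\mathbb{R}^p}\ \sum_{i=1}^{n} f_i(\bx,\bth_k).
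\end{equation}
Node $i$ sees only the convex function $f_i$, and the network completes one
iteration before the parameter $\bth_k$ changes.

For a fixed parameter and strongly convex $f_i$ with Lipschitz gradients, Shi
\emph{et al.} \cite{shi} proved that each iteration contracts the primal-dual
error. Ling and Ribeiro \cite{ling} obtained a tracking bound when the
parameter moves and the curvature bounds hold at all times. That requirement
excludes simple models. In least squares with Gaussian autoregressive data,
for instance, the local Hessians come arbitrarily close to being singular.

Maros and Jald\'en \cite{mj} removed the requirement. Their parameter is a
Markov chain with a geometric drift towards a small set $\cC$, and curvature
is assumed on $\cC$ only. Their proof, the only one we know of, unrolls the
error recursion and reduces the problem to the exponential decay of an
expected product of contraction factors. This decay occupies most of their
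paper. They split the chain, bound the tails of its renewal times, dominate
these times by delayed geometric variables, compare the resulting counting
processes, and apply a Chernoff bound.

We replace all of these steps by one pointwise inequality. An ADMM iteration
divides the squared error by at least $1+\delta\ind_{\cC}$ for some
$\delta>0$. If the transition kernel $P$ has drift
$PV\le(1-\beta)V+b\ind_{\cC}$, then Jensen's inequality shows that
\begin{equation*}
W=1+\delta\sqrt{V/b}
\qquad\text{satisfies}\qquad
PW\le\gamma\,(1+\delta\ind_{\cC})\,W,\quad \gamma<1 .
\end{equation*}
When the squared error is weighted by $W$, the two factors
$1+\delta\ind_{\cC}$ cancel and only $\gamma$ remains. We therefore never
count visits to $\cC$ or form a product of random factors.

The idea of such a weight is not ours. Hairer and Mattingly \cite{hm} used the
weight $1+cV$, with a tuned constant $c$, to remove the analysis of excursions
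from the proof of Harris' theorem. Products of a distance and a drift function
appear in \cite{hms,qh}. The estimate closest to ours is in
\cite[Sec.~4.7]{dmns}, where a power of a shifted drift function is balanced
against contraction on a coupling set. State dependent Lyapunov functions are
also standard for Markov jump systems \cite{costa}, and a time-varying norm is
used in \cite{alg} to avoid unrolling over deterministic time-varying
networks. Our contribution is a choice of weight that absorbs both the loss of
curvature and the motion of the optimum in a single step. The deterministic
ADMM estimate follows the argument of \cite{shi}, and we prove it in full.

Section~\ref{sec:problem} gives the setting and assumptions of \cite{mj}.
Section~\ref{sec:main} states the theorem and derives it from two lemmas.
Section~\ref{sec:ext}, which the proof does not use, treats variants of the
assumptions and discusses the constants. Section~\ref{sec:conclusion}
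concludes, and the appendices prove the lemmas.

\section{Problem Formulation}\label{sec:problem}

Let the network have $n\ge2$ nodes and $m$ directed edges, two for each link.
Node $i$ holds $\bx_i\in\mathbb{R}^p$ and edge $(i,j)$ holds
$\bz_{ij}\in\mathbb{R}^p$. Define $(\bA_s\bx)_{ij}\triangleq\bx_i$ and
$(\bA_d\bx)_{ij}\triangleq\bx_j$, and stack $\bA\triangleq[\bA_s;\bA_d]$ and
$\bB\triangleq[-\mathbf{I};-\mathbf{I}]$. The problem at time $k$ is
\begin{equation}\label{eq:problem}
\min_{\bx\in\mathbb{R}^{np},\,\bz\in\mathbb{R}^{mp}}\
f(\bx,\bTh_k)\triangleq\sum_{i=1}^n f_i(\bx_i,\bTh_k)
\qquad\text{s.t.}\quad \bA\bx+\bB\bz=\mathbf{0}.
\end{equation}
For a step-size $\rho>0$ its augmented Lagrangian is
\begin{equation*}
\mathcal{L}(\bx,\bz,\bla,\bth)\triangleq f(\bx,\bth)
+\bla^T(\bA\bx+\bB\bz)+\tfrac{\rho}{2}\|\bA\bx+\bB\bz\|^2,
\end{equation*}
and ADMM computes, for $k\ge1$,
\begin{subequations}\label{eq:admm}
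\begin{align}
\bx(k)&=\operatorname*{arg\,min}_{\bx}\
  \mathcal{L}(\bx,\bz(k-1),\bla(k-1),\bTh_k),\\
\bz(k)&=\operatorname*{arg\,min}_{\bz}\
  \mathcal{L}(\bx(k),\bz,\bla(k-1),\bTh_k),\\
\bla(k)&=\bla(k-1)+\rho\,(\bA\bx(k)+\bB\bz(k)).
\end{align}
\end{subequations}
On a connected graph $\bA$ and $\bB$ have full column rank, so both minimizers
exist and are unique.

As in \cite{mj}, problem \eqref{eq:problem} is taken to be solvable for every
$\bth$. We fix any choice of solutions $(\bx^\star(\bth),\bz^\star(\bth))$ and
use it throughout. All sets and functions of $\bth$ are understood to be
measurable. With $\bM_\pm\triangleq\frac12(\bA_s\pm\bA_d)$, the optimality
conditions say that $\bla^\star=[\bal^\star;-\bal^\star]$ and
\begin{equation}\label{eq:kkt}
\bz^\star=\bM_+\bx^\star,\qquad \bM_-\bx^\star=\mathbf{0},\qquad
\nabla f(\bx^\star,\bth)+2\bM_-^T\bal^\star=\mathbf{0}.
\end{equation}
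Following \cite{shi}, $\bal^\star(\bth)$ denotes the unique such multiplier in
the range of $\bM_-$. It is the only one that ADMM can approach: when started
from zero, the iterates keep the form $\bla(k)=[\bal(k);-\bal(k)]$ with
$\bal(k)$ in that range (Appendix~\ref{app:admm}). We write
\begin{equation*}
\bu\triangleq[\bz;\bal],\qquad
\|\bu\|_{\bG}^2\triangleq\bu^T\bG\bu,\qquad
\bG\triangleq\operatorname{diag}(\rho\mathbf{I},\rho^{-1}\mathbf{I}),
\end{equation*}
as well as $Ph(\bth)\triangleq\int h(\bth')P(\bth,d\bth')$ and
$\pi(h)\triangleq\int h\,d\pi$. The five assumptions below are those of
\cite{mj}.

\begin{assumption}\label{as:chain}
The process $\{\bTh_k\}_{k\ge0}$ is a $\phi$-irreducible, aperiodic Markov
chain on a general state space $\cS$. It has transition kernel $P$ and starts
from its stationary distribution $\pi$. There are a small set $\cC$, constants
$\beta>0$ and $b<\infty$, and a function $V:\cS\to[1,\infty]$, finite
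somewhere, with
\begin{equation}\label{eq:drift}
PV\le(1-\beta)V+b\ind_{\cC}.
\end{equation}
\end{assumption}

Lowering $\beta$ or raising $b$ preserves \eqref{eq:drift}, so we take
$\beta<1$ and $b>0$. Irreducibility means that, for a nonzero measure $\phi$,
each set of positive $\phi$-measure is reached with positive probability from
every state.

\begin{definition}[Small set]\label{def:small}
A set $\cC$ is small if $P^s(\bth,\cdot)\ge\eta\,\nu(\cdot)$ for all
$\bth\in\cC$, for some integer $s\ge1$, constant $\eta>0$ and probability
measure $\nu$.
\end{definition}

\begin{assumption}\label{as:curv}
For every $\bth\in\cS$, the function $f(\cdot,\bth)$ is convex and
differentiable. For $\bth\in\cC$ it is also $\mu$-strongly convex with an
$L$-Lipschitz gradient, where $\mu>0$ and $L<\infty$ do not depend on $\bth$.
\end{assumption}

As in the proof in \cite{mj}, the set $\cC$ is the same in both assumptions.
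Section~\ref{sec:two} covers the case of two different sets.

\begin{assumption}\label{as:graph}
The communication graph is undirected and connected.
\end{assumption}

Let $\gamma_L>0$ be the smallest nonzero eigenvalue of the graph Laplacian.
Let $\sigma_+$ be the largest singular value of $\bM_+$, and $\sigma_-$ the
smallest nonzero singular value of $\bM_-$.

\begin{assumption}[Bounded variations]\label{as:var}
The increments
$\Delta\bx^\star_k\triangleq\bx^\star(\bTh_k)-\bx^\star(\bTh_{k-1})$ and
$\Delta\bla^\star_k\triangleq\bla^\star(\bTh_k)-\bla^\star(\bTh_{k-1})$ obey
$\E\|\Delta\bx^\star_k\|^4\le B_{\bx}^4<\infty$ and
$\E\|\Delta\bla^\star_k\|^4\le B_{\bla}^4<\infty$.
\end{assumption}

\begin{assumption}[Warm start]\label{as:warm}
The point $\bu(0)$ is obtained by running ADMM on $f(\cdot,\bTh_0)$, from
$\bz=\mathbf{0}$ and $\bla=\mathbf{0}$, until
$\|\bu(0)-\bu^\star(\bTh_0)\|_{\bG}\le\epsilon_0$.
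\end{assumption}

\section{Main Result and Proof}\label{sec:main}

The following is \cite[Theorem~1]{mj}, with values supplied for its constants.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:chain}--\ref{as:warm} hold. For every $\rho>0$ there
are $C<\infty$ and $\gamma<1$ such that the iterates \eqref{eq:admm} satisfy
\begin{equation}\label{eq:main}
\limsup_{k\to\infty}\ \E\|\bu(k)-\bu^\star(\bTh_k)\|^2
\le\frac{2C}{(1-\gamma^{1/2})^2}\sqrt{B_1(B_{\bx},B_{\bla})}.
\end{equation}
Here $B_1$ is the polynomial of \cite{mj}, namely
\begin{equation}\label{eq:B1}
B_1\triangleq a^4+4a^3c+12a^2c^2+4ac^3+c^4,\qquad
a\triangleq\sqrt{\frac{\rho m}{n}}\,B_{\bx},\qquad
c\triangleq\frac{B_{\bla}}{\sqrt{2\rho\gamma_L}}.
\end{equation}
With $\delta>0$ given by \eqref{eq:delta} below, one can take
\begin{equation}\label{eq:constants}
\gamma=\frac{\sqrt b+\delta\sqrt{1-\beta}}{\sqrt b+\delta},\qquad
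C=K\max\{\rho,\rho^{-1}\}\max\{1,\gamma_L\},\qquad
K\triangleq1+\frac{\delta}{\sqrt\beta}.
\end{equation}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We use one lemma about the algorithm and one about the chain. They are proved
in Appendices \ref{app:admm} and \ref{app:weight}.

\begin{lemma}\label{lem:admm}
For every $k\ge1$ and along every sample path,
\begin{equation}\label{eq:contraction}
\bigl(1+\delta\ind_{\cC}(\bTh_k)\bigr)\,\|\bu(k)-\bu^\star(\bTh_k)\|_{\bG}^2
\le\|\bu(k-1)-\bu^\star(\bTh_k)\|_{\bG}^2,
\end{equation}
where
\begin{equation}\label{eq:delta}
\frac1\delta\triangleq\frac{\rho\sigma_+^2}{\mu}
+\frac{1}{\sigma_-^2}\Bigl(\sigma_++\frac{L}{2\sqrt{\rho\mu}}\Bigr)^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:weight}
For any $\delta>0$, with $\gamma$ and $K$ as in \eqref{eq:constants}, the
function $W\triangleq1+\delta\sqrt{V/b}$ satisfies
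\begin{equation}\label{eq:weight}
PW\le\gamma\,(1+\delta\ind_{\cC})\,W
\qquad\text{and}\qquad \pi(W^2)\le K^2 .
\end{equation}
\end{lemma}

Define the error, the motion of the optimum, and the weighted error by
\begin{equation*}
e_k\triangleq\|\bu(k)-\bu^\star(\bTh_k)\|_{\bG},\qquad
g_k\triangleq\|\bu^\star(\bTh_k)-\bu^\star(\bTh_{k-1})\|_{\bG},\qquad
N_k\triangleq\sqrt{\E\bigl[W(\bTh_{k+1})\,e_k^2\bigr]} .
\end{equation*}
The error $e_k$ is a function of $\bTh_0,\dots,\bTh_k$, and the right side of
\eqref{eq:contraction} is at most $(e_{k-1}+g_k)^2$. The Markov property,
Lemma~\ref{lem:weight} and Lemma~\ref{lem:admm} therefore give, in this order,
\begin{equation}\label{eq:key}
N_k^2=\E\bigl[PW(\bTh_k)\,e_k^2\bigr]
\le\gamma\,\E\bigl[W(\bTh_k)\bigl(1+\delta\ind_{\cC}(\bTh_k)\bigr)e_k^2\bigr]
\le\gamma\,\E\bigl[W(\bTh_k)(e_{k-1}+g_k)^2\bigr].
\end{equation}

The vectors $\bx^\star$ and $\bz^\star$ consist of $n$ and $m$ copies of one
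vector, so
$g_k^2=\frac{\rho m}{n}\|\Delta\bx_k^\star\|^2
+\frac1{2\rho}\|\Delta\bla_k^\star\|^2$.
Since $\bTh_k\sim\pi$, the Cauchy--Schwarz inequality and
Assumption~\ref{as:var} give
\begin{equation}\label{eq:motion}
\E\bigl[W(\bTh_k)\,g_k^2\bigr]\le KB_0,\qquad
B_0\triangleq\frac{\rho m}{n}B_{\bx}^2+\frac{B_{\bla}^2}{2\rho}.
\end{equation}
Taking square roots in \eqref{eq:key} and using the triangle inequality in
$L^2$, we obtain
\begin{equation}\label{eq:recursion}
N_k\le\gamma^{1/2}\bigl(N_{k-1}+\sqrt{KB_0}\bigr).
\end{equation}
The warm start gives $N_0^2\le\epsilon_0^2\,\pi(W)\le K\epsilon_0^2$, and
$W\ge1$ gives $\E[e_k^2]\le N_k^2$. Summing a geometric series, we conclude
that for every $k\ge0$,
\begin{equation}\label{eq:finite}
\E\|\bu(k)-\bu^\star(\bTh_k)\|_{\bG}^2
\le K\Bigl(\gamma^{k/2}\epsilon_0
+\frac{\sqrt{\gamma B_0}}{1-\gamma^{1/2}}\Bigr)^2 .
\end{equation}
Finally, $\|\cdot\|^2\le\max\{\rho,\rho^{-1}\}\|\cdot\|_{\bG}^2$ and
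$B_0=a^2+\gamma_Lc^2\le\max\{1,\gamma_L\}\sqrt{B_1}$. Letting $k\to\infty$ in
\eqref{eq:finite} proves \eqref{eq:main}, even with $\gamma C$ in place of
$2C$.\hfill$\square$

\section{Extensions and Remarks}\label{sec:ext}

\subsection{Two different sets}\label{sec:two}

Suppose that \eqref{eq:drift} holds for a small set $\cC$, while the curvature
bounds hold on another set $\cD$ with $\pi(\cD)>0$. The drift can then be
moved to $\cD$. Results of this kind are classical \cite[Ch.~15]{mt}, and
Appendix~\ref{app:move} gives a direct proof.

\begin{lemma}\label{lem:move}
Under Assumption~\ref{as:chain}, if $\pi(\cD)>0$, there are a bounded function
$h\ge0$ and constants $\beta'\in(0,1)$ and $b'\in(0,\infty)$ such that
$V'\triangleq V+h$ satisfies $PV'\le(1-\beta')V'+b'\ind_{\cD}$.
\end{lemma}

The proof of Theorem~\ref{thm:main} does not use smallness. It therefore
applies with $(\cD,V',\beta',b')$ in place of $(\cC,V,\beta,b)$, and the
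constants now also involve $s$, $\eta$ and $\nu$. The condition $\pi(\cD)>0$
only ensures that the curvature assumption has content, since the stationary
chain almost surely never visits a $\pi$-null set.

\subsection{Fewer moments}

Any order $\ell>2$ can replace the order four in Assumption~\ref{as:var}. Put
$t=1-2/\ell$ and $W=1+\delta(V/b)^t$. Like the square root, $y\mapsto y^t$ is
increasing, concave and subadditive. Appendix~\ref{app:weight} thus gives
$PW\le\gamma(1+\delta\ind_{\cC})W$ and $\pi(W^{1/t})^t\le K$ with
\begin{equation*}
\gamma=\frac{b^t+\delta(1-\beta)^t}{b^t+\delta},\qquad K=1+\delta\beta^{-t}.
\end{equation*}
H\"older's inequality with exponents $1/t$ and $\ell/2$ yields
\eqref{eq:motion}, and the rest of the proof is unchanged.

\subsection{The constants}

In \cite{mj}, the constants come from a bound on the expected product of the
contraction factors \cite[Theorem~2]{mj}. We did not need that bound, but it
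follows at once. With $q\triangleq1/(1+\delta\ind_{\cC})$,
Lemma~\ref{lem:weight} says that $q\,PW\le\gamma W$, so repeated conditioning
gives
\begin{equation*}
\E\Bigl[\prod_{i=1}^kq(\bTh_i)\Bigr]
\le\E\Bigl[W(\bTh_{k+1})\prod_{i=1}^kq(\bTh_i)\Bigr]\le K\gamma^k .
\end{equation*}

The statement in \cite{mj} mentions only the dependence of $C$ and $\gamma$ on
the chain. In its proof, as in \eqref{eq:constants}, they also depend on the
step-size and the curvature, and some such dependence is unavoidable. Take two
nodes, $p=1$, $f_i(x,\theta)=\rho(x-\theta)^2$, and independent uniform signs
$\Theta_k$. Both entries of $\bz$ then follow $z(k)=\frac12(z(k-1)+\Theta_k)$,
so the mean square error is at least $1/4$ for every $\rho$. However,
$B_{\bla}=0$ and $\sqrt{B_1}=\rho B_{\bx}^2\to0$ as $\rho\to0$.

Lastly, \cite[Appendix~B]{mj} applies $B_{\bla}$ to the increments of
$\nabla f(\bx^\star(\bTh_k),\bTh_k)$ instead of those of $\bla^\star$.
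Theorem~\ref{thm:main} holds in that reading too. Indeed
$\sigma_-^2=\gamma_L/2$, so by \eqref{eq:kkt} the gradient increment has norm
at least $\sqrt{\gamma_L}\,\|\Delta\bla_k^\star\|$. Then \eqref{eq:motion}
holds with $B_0=a^2+c^2\le\sqrt{B_1}$.

\section{Conclusion and Further Work}\label{sec:conclusion}

The tracking theorem of Maros and Jald\'en reduces to the scalar recursion
\eqref{eq:recursion}. The algorithm enters only through
\eqref{eq:contraction}, so the argument applies to any iteration that never
moves away from the current optimum and contracts towards it uniformly on
$\cC$. A natural next question is whether tracking persists when the local
functions are never all strongly convex at the same time.

\appendices

\section{Proof of Lemma \ref{lem:admm}}\label{app:admm}

Consider one iteration with parameter $\bth$, which we omit from the notation,
and mark the new iterates with a superscript $+$. If $\bla=[\bal;-\bal]$, then
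\begin{equation*}
\mathcal{L}=f(\bx)+2\bal^T\bM_-\bx+\rho\|\bM_-\bx\|^2+\rho\|\bM_+\bx-\bz\|^2 .
\end{equation*}
Hence \eqref{eq:admm} gives $\bla^+=[\bal^+;-\bal^+]$ and
\begin{equation*}
\bz^+=\bM_+\bx^+,\qquad \bal^+=\bal+\rho\bM_-\bx^+,\qquad
\nabla f(\bx^+)+2\bM_-^T\bal^++2\rho\bM_+^T(\bz^+-\bz)=\mathbf{0}.
\end{equation*}
The warm start begins at $\bla=\mathbf{0}$. By induction, every multiplier
iterate therefore has this form, with $\bal$ in the range of $\bM_-$.

Put $\bxi\triangleq\bx^+-\bx^\star$ and
$\br\triangleq\nabla f(\bx^+)-\nabla f(\bx^\star)$. Subtracting \eqref{eq:kkt}
gives
\begin{equation}\label{eq:errors}
\bz^+-\bz^\star=\bM_+\bxi,\qquad \bal^+-\bal=\rho\bM_-\bxi,\qquad
\br+2\bM_-^T(\bal^+-\bal^\star)+2\rho\bM_+^T(\bz^+-\bz)=\mathbf{0}.
\end{equation}
Multiply the third equation by $\bxi^T$ and insert the first two. The result
is $\bxi^T\br=2(\bu^+-\bu^\star)^T\bG(\bu-\bu^+)$, that is,
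\begin{equation}\label{eq:decrease}
d\triangleq\|\bu-\bu^\star\|_{\bG}^2-\|\bu^+-\bu^\star\|_{\bG}^2
=\|\bu^+-\bu\|_{\bG}^2+\bxi^T\br .
\end{equation}
Convexity gives $\bxi^T\br\ge0$. Thus $d\ge0$, which is the claim for
$\bth\notin\cC$.

For $\bth\in\cC$ we have $\bxi^T\br\ge\mu\|\bxi\|^2$ and
$\|\br\|\le L\|\bxi\|$. By \eqref{eq:decrease}, $\|\bxi\|\le\sqrt{d/\mu}$ and
$\|\bz^+-\bz\|\le\sqrt{d/\rho}$. Since $\bal^+-\bal^\star$ lies in the range
of $\bM_-$, the first and third equations in \eqref{eq:errors} give
\begin{equation*}
\|\bz^+-\bz^\star\|\le\sigma_+\sqrt{d/\mu},\qquad
\sigma_-\|\bal^+-\bal^\star\|\le\|\bM_-^T(\bal^+-\bal^\star)\|
\le\tfrac{L}{2}\sqrt{d/\mu}+\sigma_+\sqrt{\rho d}.
\end{equation*}
With $\delta$ as in \eqref{eq:delta}, these two bounds yield
$\|\bu^+-\bu^\star\|_{\bG}^2\le d/\delta$, which is the claim for
$\bth\in\cC$.\hfill$\square$

\section{Proof of Lemma \ref{lem:weight}}\label{app:weight}

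Jensen's inequality and \eqref{eq:drift} give
$P\sqrt V\le\sqrt{PV}\le\sqrt{(1-\beta)V}+\sqrt b\,\ind_{\cC}$. Therefore
\begin{equation*}
PW\le1+\delta\ind_{\cC}+\delta\sqrt{(1-\beta)V/b}
\le(1+\delta\ind_{\cC})\Bigl(1+\delta\sqrt{(1-\beta)V/b}\Bigr)
\le\gamma\,(1+\delta\ind_{\cC})\,W .
\end{equation*}
The last step holds because $V\ge1$, and because $(1+y\sqrt{1-\beta})/(1+y)$
decreases in $y$ and equals $\gamma$ at $y=\delta/\sqrt b$.

Next, $\sqrt{\pi(W^2)}\le1+\delta\sqrt{\pi(V)/b}$ by the triangle inequality
in $L^2(\pi)$. The second claim thus follows from the textbook bound
$\pi(V)\le b/\beta$ \cite[Ch.~14]{mt}, whose proof we recall.

Call a set $\cA$ absorbing if $P(\bth,\cA)=1$ for all $\bth\in\cA$. Then
\begin{equation}\label{eq:absorbing}
\pi(\cA)=1\quad\text{for every nonempty absorbing set }\cA .
\end{equation}
Indeed, $\cA^c$ cannot be reached from $\cA$, so $\phi(\cA^c)=0$, and hence
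$\cA$ can be reached from every state. Stationarity gives
$\int_{\cA^c}P^k(\bth,\cA)\,\pi(d\bth)=0$ for all $k$, which forces
$\pi(\cA^c)=0$.

By \eqref{eq:drift}, the nonempty set $\{V<\infty\}$ is absorbing, so $V$ is
finite $\pi$-almost everywhere. For $R<\infty$, stationarity and iteration of
\eqref{eq:drift} give
\begin{equation*}
\pi(\min\{V,R\})\le\pi(\min\{P^kV,R\})
\le\pi\bigl(\min\{(1-\beta)^kV+b/\beta,\,R\}\bigr).
\end{equation*}
Letting $k\to\infty$ (dominated convergence) and then $R\to\infty$ (monotone
convergence) gives $\pi(V)\le b/\beta$.\hfill$\square$

\section{Proof of Lemma \ref{lem:move}}\label{app:move}

The set of states $\bth$ with $P^j(\bth,\cD)=0$ for all $j\ge0$ is absorbing
and disjoint from $\cD$. By \eqref{eq:absorbing} it is empty. With $s$, $\eta$
and $\nu$ as in Definition~\ref{def:small}, we can therefore choose $j$ with
$\varepsilon\triangleq\eta\int P^j(\bth,\cD)\,\nu(d\bth)>0$. For
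$T\triangleq s+j$, smallness gives $P^T\ind_{\cD}\ge\varepsilon\ind_{\cC}$.
Put
\begin{equation*}
b'\triangleq\frac b\varepsilon,\qquad
\beta'\triangleq\frac{\beta}{1+Tb'},\qquad
h\triangleq b'\sum_{i=0}^{T-1}\bigl(1-P^i\ind_{\cD}\bigr).
\end{equation*}
Telescoping gives
$Ph-h=b'(\ind_{\cD}-P^T\ind_{\cD})\le b'\ind_{\cD}-b\ind_{\cC}$. Also
$0\le h\le Tb'$ and $V\ge1$, so $\beta'V'\le\beta V$. Adding \eqref{eq:drift},
we obtain
$PV'\le(1-\beta)V+h+b'\ind_{\cD}\le(1-\beta')V'+b'\ind_{\cD}$.\hfill$\square$

\end{document}
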